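# THE NUMBER OF ITERATIONS NEEDED FOR SMOOTHING OVER A CUBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive smoothing method of Mayne and Polak replaces a Lipschitz function $f$ by its average $f_\varepsilon$ over a cube and seeks a point at which $\|\nabla f_\varepsilon\|\le\gamma$. Let $L$ be the Lipschitz constant and $\Delta$ the initial optimality gap. It is shown that, up to logarithmic factors, this task requires $L\Delta/(\varepsilon\gamma^2)$ iterations of any randomized method which examines $f$ at polynomially many points per iteration. Steepest descent attains this bound. With truncated Gaussian weights on the same cube the number falls to $\Delta/(\varepsilon\gamma)$, and no symmetric product weights do better. The lower bounds assume that the dimension exceeds a polynomial in the parameters, and that $\gamma/L$ is below an inverse squared logarithm of the parameters and the number of points.

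## 1. INTRODUCTION

Averaging is a long established device for minimizing a non-differentiable function $f:\mathbb R^n\to\mathbb R$ [1-3]. In the method of Mayne and Polak [1], $f_\varepsilon(x)$ is the mean of $f$ over the cube $N_\varepsilon(x)\triangleq\{x':\|x'-x\|_\infty\le\varepsilon\}$. Each stage finds a point satisfying

$$\|\nabla f_\varepsilon(x)\|\le\gamma, \tag{1.1}$$

after which $\varepsilon$ and $\gamma$ are reduced. The choice of subalgorithm for (1.1) is left open, steepest descent and conjugate gradients being suggested. The integrals are to be estimated by quadrature or by Monte-Carlo methods. One may ask how many iterations a better subalgorithm, or a more accurate integration formula, could save.

Existing lower bounds do not settle this question. For general functions with $H$-Lipschitz gradient, order $H\Delta/\gamma^2$ iterations are necessary [4], even with polynomially many queries per iteration [5]. However, the examples in [4, 5] need not be averages, and a subalgorithm for (1.1) may examine $f$ itself. Indeed, Section 5 shows that this bound can be beaten for Gaussian averages. Limits on black-box smoothing, and on its combination with gradient descent, are given in [6]. Kornowski [7] proves that zero-respecting methods need order $\Delta L^2/(\delta\gamma^3)$ queries to achieve Goldstein stationarity on a Euclidean ball of radius $\delta$. For the cube one must take $\delta=\varepsilon\sqrt n$, so that the resulting bound decreases with $n$. It also counts single evaluations, as do the exponential bounds for deterministic methods in [8, 9].

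This paper determines the number of iterations up to logarithmic factors, in high dimension and for small $\gamma/L$ (the precise conditions are (3.1)). The answer depends on the weights. It is $L\Delta/(\varepsilon\gamma^2)$ for the uniform weights of [1], and $\Delta/(\varepsilon\gamma)$ for the best symmetric product weights on the same cube. Thus a change of subalgorithm gains at most a logarithmic factor in the worst case. A change of weights gains a factor $L/\gamma$ and preserves the convergence theorem of [1].

The reason can be seen informally in one variable. Take $L=\varepsilon=1$ and a small $w>0$, and let

$$\sigma(z)=\operatorname{sign}(z)(|z|-1+w)_+ . \tag{1.2}$$

For $u$ uniform on $[-1,1]$ and $|x|\le w$, the variable $\sigma(x+u)$ has mean $wx$ and standard deviation of order $w^{3/2}$. Add $n$ such terms with unknown signs and divide by $\sqrt{nw}$. Only about $nw$ terms are active at a typical point, so the sum has slope about one there. Its average has slope $\sqrt w$, while it fluctuates by only about $w$. With $w\approx\gamma^2$, a descent of depth $\gamma^2$ and slope $\gamma$ therefore survives the averaging. We arrange about $\Delta/\gamma^2$ such descents so that they must be discovered one after another.

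The sensitivity of the uniform law to its end points is familiar in statistics [10]. We also borrow chains of successively revealed variables from [4], random signs as a defence against parallel queries from [11, 12], an outer wall from [13], and an indexing scheme from [14].

Section 2 defines the averages and the class of subalgorithms. Sections 3 and 4 contain the lower bounds, and Section 5 gives algorithms which attain the unconstrained ones.

## 2. THE APPROXIMATING FUNCTION

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\partial f$ is the generalised gradient [15], and $c,C$ are absolute constants. A *weight* is a symmetric probability density $\mu$ on $[-1,1]$. Let $u\in\mathbb R^n$ have independent components with density $\mu$, and set

$$f^\mu_\varepsilon(x)\triangleq\mathbb E f(x+\varepsilon u). \tag{2.1}$$

The uniform weight gives $f_\varepsilon$. For Lipschitz $f$ the function $f^\mu_\varepsilon$ is continuously differentiable, and

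$$\nabla f^\mu_\varepsilon(x)=\mathbb E\nabla f(x+\varepsilon u)\in\operatorname{co}\{\partial f(x'):x'\in N_\varepsilon(x)\}. \tag{2.2}$$

The proof in [1] that accumulation points satisfy $0\in\partial f(\hat x)$ uses only this inclusion. It therefore applies to all weights, even if they change from stage to stage.

Let $\mathcal F^\mu$ denote the set of $L$-Lipschitz functions on $\mathbb R^n$ such that

$$\max\{f(0),f^\mu_\varepsilon(0)\}-\inf f\le\Delta .$$

A *subalgorithm with $r$ iterations and $Q$ nodes* operates as follows. At each iteration it chooses $Q$ points anywhere in $\mathbb R^n$, using its earlier information and a random seed. It then receives the germ of $f$ at each point, and hence the value, the generalised gradient and all derivatives that exist. After $r$ iterations it returns a point $\hat x$. This covers any method whose iterations use quadrature or Monte-Carlo estimates of $f^\mu_\varepsilon$ and its derivatives, with $Q$ nodes in all per iteration.

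Call $(\mu,w)$ *admissible* if either $\mu$ is uniform and $0<w\le1/4$, or $\mu$ is arbitrary and $w=1$. For $0<a\le1$ let $\sigma_a(z)\triangleq\operatorname{sign}(z)(|z|-1+a)_+$. Put $\sigma\triangleq\sigma_w$ and $\rho\triangleq\sigma_{\min\{2w,1\}}$, so that $|\sigma|\le|\rho|$. For scalar $x$ define

$$p(x)\triangleq\mathbb E\sigma'(x+u_1),\qquad \bar\sigma(x)\triangleq\mathbb E\sigma(x+u_1),\qquad\bar\rho(x)\triangleq\mathbb E\rho(x+u_1).$$

The first function is even and the other two are odd.

**Proposition 1** If $(\mu,w)$ is admissible and $x\ge0$, then, with $p=p(x)$,

$$p\ge w,\qquad \tfrac12px\le\bar\sigma(x)\le px,\qquad\tfrac12px\le\bar\rho(x)\le2px,$$

$$\mathbb E\rho(x+u_1)^2\le18(w^3+px^2).$$

*Proof* If $w=1$ then $\sigma$ and $\rho$ are the identity, and the result is immediate. For the uniform weight,

$$p_a(x)\triangleq\mathbb E\sigma_a'(x+u_1)=\min\{1,\max\{a,(x+a)/2\}\}.$$

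Thus $tp_a(x)\le p_a(tx)\le p_a(x)$ for $0\le t\le1$, and $p_w\le p_{2w}\le2p_w$. Integration from $0$ to $x$ gives the bounds on $\bar\sigma$ and $\bar\rho$.

The variable $\rho(x+u_1)$ is bounded by $x+2w$ and is non-zero with probability at most $2p$. Its second moment is therefore at most $2p(x+2w)^2$. This is at most $18w^3$ if $x\le w$, where $p=w$, and at most $18px^2$ otherwise. □

The next estimate is ancillary and is used only in Section 5. The familiar bound of order $L\sqrt n/\varepsilon$ [3] is too large for that purpose.

**Proposition 2** If $f$ is $L$-Lipschitz, then $\nabla f_\varepsilon$ has Lipschitz constant at most $CL\sqrt{\log(3n)}/\varepsilon$.

*Proof* By scaling, translation and mollification it suffices to bound $\|\nabla^2f_1(0)\|$ for smooth $f$ with $L=1$. Each diagonal entry is half the difference of two averages of $\partial_if$, so its modulus is at most one. For $i\ne j$ the entry is

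$$\tfrac14\sum_{a,b=\pm1}ab\,g(a,b),\qquad g(a,b)\triangleq\mathbb E[f(u)\mid u_i=a,u_j=b].$$

Extend $g$ to the plane by even reflections and convolve it with the Gaussian of covariance $2n^{-2}I$. Since $g$ is 1-Lipschitz, this changes each entry by at most $2/n$, and hence the matrix by at most $2$ in norm.

Use the orthonormal basis consisting of $1$ and $\sqrt2\cos(k\pi(a+1)/2)$, $k\ge1$. Let $\beta_k=(k\pi/2)^2$, and let $g_{kl}$ be the coefficients of $g$. The modified entry equals $2\sum_{k,l\text{ odd}}e^{-(\beta_k+\beta_l)/n^2}g_{kl}$. By the Cauchy-Schwarz inequality its square is at most

$$4\sum_{k,l\ge1}\frac{e^{-2(\beta_k+\beta_l)/n^2}}{\beta_k+\beta_l}\ \sum_{k,l\ge1}(\beta_k+\beta_l)g_{kl}^2 .$$

The first sum is at most $C\log(3n)$. Different pairs $i<j$ involve different product basis functions, so by Parseval's identity the second sums total at most $\mathbb E\|\nabla f(u)\|^2\le1$. The modified off-diagonal part thus has Frobenius norm at most $C\sqrt{\log(3n)}$. □

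## 3. UNCONSTRAINED OPTIMIZATION

For $0<\gamma\le L$ and $Q\ge1$ let

$$A\triangleq\Delta/(L\varepsilon),\qquad\Lambda\triangleq\log\big(3Q(1+A)L/\gamma\big).$$

**Theorem 1** There exist absolute constants $c,C>0$ with the following property. Suppose that

$$\gamma\le cL/\Lambda^2,\qquad n\ge\big[\Lambda(1+A)L/\gamma\big]^C, \tag{3.1}$$

and that either

(i) $\mu$ is uniform and $1\le r\le c\,L\Delta/(\varepsilon\gamma^2\Lambda^{11/2})$, or

(ii) $\mu$ is any weight and $1\le r\le c\,\Delta/(\varepsilon\gamma\Lambda^{7/2})$.

Then for every subalgorithm with $r$ iterations and $Q$ nodes there is an $f\in\mathcal F^\mu$, with $f(0)\le0$, such that $\|\nabla f^\mu_\varepsilon(\hat x)\|>\gamma$ with probability at least $9/10$.

The proof rests on four propositions. The first provides a long chain whose Lipschitz constant grows only logarithmically with its length.

Let $\ell\ge2$ and $T=2^\ell-1$. For $1\le j\le T$, let $b(j)$ be the largest power of two dividing $j$, and put $j^-=j-b(j)$. As in [14], define $J(0)=\emptyset$ and $J(j)=J(j^-)\cup\{j\}$. Inspection of binary digits shows that $|J(j)|\le\ell$, that $J(i)\subset J(j)$ whenever $i\in J(j)$, and that

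$$i\in J(j)\iff i\le j<i+b(i),\qquad\sum_{i^-<k<i+b(i)}b(k)\le\ell\,b(i). \tag{3.2}$$

(The sum equals $(m+1)2^m$ when $b(i)=2^m$.) In particular $J(j)\subset J(j-1)\cup\{j\}$.

Set

$$\eta=\frac1{2\ell},\qquad\nu=\frac1{16\ell^2},\qquad\lambda_j=16b(j),\qquad V_j=\eta\sum_{i\le j}\lambda_i .$$

Then $V_0=0$ and $V_T=4\cdot2^\ell$. For $s\in\mathbb R^T$ write $y_j=s_j+4$, and let $a_{(1)}\ge\dots\ge a_{(T)}$ be the numbers $(-s_j-1)_+$ in decreasing order. Define

$$q_j(s)\triangleq V_{j-1}+\eta\min\{(y_j)_+,\lambda_j\}-\sum_{i\in J(j-1)}(\lambda_i-y_i)_+,$$

$$\Phi(s)\triangleq P(s)-\max_{1\le j\le T}q_j(s),\qquad P(s)\triangleq\sum_{k=1}^Ta_{(k)}/\sqrt k . \tag{3.3}$$

**Proposition 3**

(a) $\Phi$ is $3\sqrt\ell$-Lipschitz, and $-4\cdot2^\ell\le\Phi(s)\le\sqrt\ell\,\|s\|$. Every $g\in\partial\Phi(s)$ satisfies $-\langle g,s\rangle\le8\cdot2^\ell\|g\|_1$.

(b) If $|s_j|<1$ for all $j\ge t$, then $\Phi(s)=\Phi(s_1,\dots,s_t,0,\dots,0)$.

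(c) If $\bar s_T\le1$, there is a vector $d$ with $\|d\|\le2$ such that $\langle g,d\rangle\le-\eta$ whenever $g\in\partial\Phi(s)$ and $\|s-\bar s\|_\infty<\nu$.

*Proof* (a) Since $\sum_{k\le T}1/k\le\ell$, the function $P$ is $\sqrt\ell$-Lipschitz. Each $q_j$ is $2\sqrt\ell$-Lipschitz, and $0\le q_1\le\max q_j\le V_T$. This gives the first two assertions. Both $P$ and $-q_j$ are non-increasing in every variable, and are locally independent of any variable exceeding $8\cdot2^\ell$. This gives the third.

(b) The variables $s_j$, $j\ge t$, do not contribute to $P$. Let $j>t$, and let $i$ be the least member of $J(j-1)$ with $i\ge t$. Then $i^-+1\le t$ and $J(i^-)\cup\{i\}\subset J(j-1)$. Since $y_i,y_j<5$, (3.2) gives

$$q_j-q_{i^-+1}\le(V_{j-1}-V_{i^-})+5\eta-(\lambda_i-5)\le8b(i)+\tfrac54-16b(i)+5<0.$$

So the maximum in (3.3) is taken over $j\le t$, and involves only $s_1,\dots,s_t$.

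(c) It suffices to prove the inequality for gradients at almost every point $s$ of the open box. We shall choose $d\ge0$, so that neither term of $\Phi$ increases along $d$.

Suppose first that $\min_j\bar s_j\le-2$. Let $I_k=\{j:\bar s_j\le-2+2k\nu\}$. Since $1\le|I_0|\le|I_\ell|<2^\ell$, some $k<\ell$ has $|I_{k+1}|<2|I_k|$. Throughout the box, each $s_j$ with $j\in I_k$ is less than $-1$ and less than every $s_i$ with $i\notin I_{k+1}$. Hence $\partial P/\partial s_j\le-(2|I_k|)^{-1/2}$. The vector $d=|I_k|^{-1/2}\mathbf 1_{I_k}$ gives $\langle\nabla P,d\rangle\le-1/\sqrt2<-\eta$.

Suppose next that $\min_j\bar s_j>-2$, so that every $y_j>1$ in the box. Call $i$ *complete* if $\bar s_i+4\ge\lambda_i-\nu$. In the box, $(\lambda_i-y_i)_+<2\nu$ for complete $i$, and $y_i<\lambda_i$ for incomplete $i$. Let $m\ge0$ be the largest index for which all members of $J(m)$ are complete. Since $T$ is incomplete, $m<T$. By maximality, $m+1$ is incomplete.

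The set $U=\{i:i^-\le m<i\}$ has at most one member for each value of $b(i)$, so $|U|\le\ell$. Put $d=e_{m+1}+\eta\mathbf 1_U$; then $\|d\|\le2$. In the box,

$$q_{m+1}\ge V_m+\eta-2\nu\ell>V_m\ge q_j\qquad(j\le m).$$

Any maximizing index $j$ is therefore at least $m+1$. If $j=m+1$, then $\partial q_j/\partial s_{m+1}=\eta$.

If $j>m+1$, then $J(j-1)$ has a least incomplete member $i$. All members of $J(i^-)$ are complete, so $i^-\le m$. If $i\le m$, then (3.2) would put $i$ in $J(m)$, which is impossible. Thus $i\in U$, and $\partial q_j/\partial s_i=1$. In both cases $\langle\nabla q_j,d\rangle\ge\eta$. □

We now place the chain next to the faces of the unit cube. Fix an admissible pair $(\mu,w)$ and a number $K\ge\log(QT/w)$; note that $K>1$ and $\ell\le2K$. Let $C_1,C_2,C_3$ be large absolute constants, chosen in that order, and set

$$B=C_1\sqrt K,\qquad M=5C_1K,\qquad\kappa=C_2\ell^2w\sqrt K,\qquad R_0=12\sqrt{nw^3},$$

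where $n\ge(TK/w)^{C_3}$. Call a quantity *negligible* if it is at most $(TK/w)^Cn^{-1/4}$, with $C$ independent of $C_3$. By the choice of $C_3$, the finitely many negligible quantities below can be made smaller than any fixed power of $w/(TK)$.

Let $\Xi$ be a $T\times n$ matrix of independent random signs. Applying $\sigma$ and $\rho$ componentwise, define

$$s(z)\triangleq\frac{\Xi\,\sigma(z)}{\kappa\sqrt{nw}},\qquad R(z)\triangleq\|\rho(z)\|,$$

$$h(z)\triangleq\max\big\{\min\{\kappa\Phi(s(z)),MR_0\},\ M(R(z)-R_0)\big\}. \tag{3.4}$$

We call $\kappa\Phi\circ s$ the *chain* and $M(R-R_0)$ the *wall*. Where $R>2R_0$, $h$ equals the wall. The function $R$ is the distance to a convex set, so it is 1-Lipschitz, with continuous gradient $\rho/R$ where it is positive.

With expectations taken over $u$, put

$$\bar h(x)=\mathbb Eh(x+u),\qquad\bar s(x)=\mathbb Es(x+u),\qquad\bar R(x)^2=\mathbb ER(x+u)^2 .$$

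The variable $\rho(x_i+u_i)$ ranges over an interval of length at most two. Comparison with an independent copy shows that the variance of its square is at most eight times its second moment. Hence $\operatorname{Var}R(x+u)^2\le8\bar R(x)^2$, and so

$$\mathbb E\big(R(x+u)-\bar R(x)\big)^2\le8. \tag{3.5}$$

We use two standard inequalities [16]. Hoeffding's inequality states that $\Pr(\sum\xi_ia_i\ge t)\le\exp(-t^2/(2\|a\|^2))$ for independent random signs $\xi_i$. Bernstein's inequality states that a sum of independent centred variables, each bounded by $b$ and with total variance at most $V$, has modulus at least $t$ with probability at most $2\exp(-t^2/(2V+2bt/3))$.

Call $\Xi$ *regular* if every submatrix of at most $576nw$ columns has norm at most $B\sqrt{nw}$, and $\|\Xi\Xi^\top/n-I\|\le10T/\sqrt n$.

**Proposition 4** The matrix $\Xi$ is regular with probability at least $0.98$. If it is regular, then $h$ is $M$-Lipschitz, and equals the maximum of the chain and the wall near each $z$ with $R(z)\le2R_0$. Moreover $h(0)\le0$ and

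$$\max\{h(0),\bar h(0)\}-\inf h\le6\kappa2^\ell. \tag{3.6}$$

*Proof* Let $k=\min\{n,\lfloor576nw\rfloor\}$, so that $k\ge nw\ge T$. There are at most $(e/w)^k$ sets of $k$ columns. The unit spheres of $\mathbb R^T$ and $\mathbb R^k$ have $1/4$-nets of sizes at most $9^T$ and $9^k$, and the norm of a matrix is at most twice the maximum of its bilinear form on these nets. By Hoeffding's inequality the first condition fails with probability at most

$$9^{T+k}(e/w)^ke^{-B^2nw/8}\le0.01$$

for $C_1$ large. The expected squared Frobenius norm of $\Xi\Xi^\top/n-I$ is less than $T^2/n$. By Markov's inequality the second condition also fails with probability at most $0.01$.

Let $\Xi$ be regular and $R(z)\le2R_0$. At most $576nw$ components satisfy $|z_i|\ge1-w$. This is trivial if $w=1$; otherwise each such component contributes at least $w^2$ to $R(z)^2$. Near $z$, the map $s$ depends only on these components. So the chain is locally Lipschitz with constant $3\sqrt\ell B\le M$, and its value at $z$ is at most

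$$\sqrt\ell B\|\sigma(z)\|\le\tfrac13M\cdot2R_0<MR_0 .$$

This proves the local formula. It also shows that $h$ is locally $M$-Lipschitz everywhere, and hence globally so.

Proposition 3(a) gives $h(0)\le0$ and $\inf h\ge-4\kappa2^\ell$. At $x=0$ we have $\bar R^2\le18nw^3\le R_0^2/4$. By symmetry, $\mathbb E\|\kappa s(u)\|^2\le T\bar R^2/(nw)\le18Tw^2$. Since $(R-R_0)_+\le(R-\bar R)^2/(R_0-\bar R)$, (3.5) yields

$$\bar h(0)\le w\sqrt{18\ell T}+16M/R_0\le2\kappa2^\ell,$$

the second term being negligible. □

**Proposition 5** Let $\Xi$ be regular. If $\bar R(x)>3R_0$ or $\bar s_T(x)\le1$, then $\|\nabla\bar h(x)\|\ge\sqrt w/(280\ell)$.

*Proof* Fix $x$ and omit it from the notation. Put $p_i=p(x_i)$ and

$$W=\sum_ip_ix_i^2\ge w\|x\|^2,\qquad\tilde x_i=\bar\sigma(x_i)/p_i .$$

By Proposition 1, $\bar R^2\le18(nw^3+W)$. Consequently

$$\bar R\ge R_0/2\quad\Longrightarrow\quad W\ge nw^3\ \text{ and }\ \bar R\le6\sqrt W. \tag{3.7}$$

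If $\bar R\le3R_0$, take $d$ from Proposition 3(c); otherwise let $d=0$. Regularity gives $\|\Xi^\top d\|\le3\sqrt n$. Define $v=v'+32v''$, where

$$v'_i=\frac{w\,(\Xi^\top d)_i}{p_i\sqrt n},\qquad v''=\begin{cases}-\sqrt{w/W}\,\tilde x&\text{if }\bar R\ge R_0/2,\\0&\text{otherwise.}\end{cases}$$

Since $p_i\ge w$ and $|\tilde x_i|\le|x_i|$, we have $\|v'\|\le3$, $\|v''\|\le1$ and $\|v\|\le35$. We show that $v$ is a descent direction for $h$ at most points $z=x+u$.

Let $D=\operatorname{diag}(\sigma'(z_i))$ and $\bar D=\operatorname{diag}(p_i)$. Consider the event on which

$$|R(z)-\bar R|,\quad|\langle\rho(z)-\bar\rho(x),v\rangle|,\quad\|\Xi(D-\bar D)v\|$$

are all at most $n^{1/4}$ and, if $\bar R\le3R_0$, also $\|s(z)-\bar s\|_\infty<\nu$.

The three displayed quantities have second moments at most $8$, $35^2$ and $35^2T$. The first three conditions therefore fail with negligible probability. When $\bar R\le3R_0$, each $\kappa(s_j(z)-\bar s_j)$ is a sum of independent centred terms bounded by $2/\sqrt{nw}$, with total variance at most $\bar R^2/(nw)\le1296w^2$. Since $\kappa\nu=C_2w\sqrt K/16$, Bernstein's inequality shows that the last condition fails with probability at most $2T\exp(-cC_2^2K)$. As $T,1/w,K\le e^K$, we may choose the constants so that the event fails with probability at most

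$$\pi_0\triangleq\eta\sqrt w/(200M).$$

Assume from now on that the event holds.

*The chain.* Suppose that $\bar R\le3R_0$. Almost surely $s$ is affine near $z$, with Jacobian $\Xi D/(\kappa\sqrt{nw})$. For $g\in\partial\Phi(s(z))$,

$$\frac{\langle g,\Xi Dv\rangle}{\sqrt{nw}}=\sqrt w\langle g,d\rangle+\sqrt w\Big\langle g,\Big(\frac{\Xi\Xi^\top}{n}-I\Big)d\Big\rangle+\frac{\langle g,\Xi(D-\bar D)v\rangle}{\sqrt{nw}}-32\kappa\sqrt{\frac wW}\langle g,\bar s\rangle,$$

where the last term is absent if $\bar R<R_0/2$. The first term is at most $-\eta\sqrt w$, and the next two are negligible. By Proposition 3(a),

$$-\langle g,\bar s\rangle\le(8\cdot2^\ell+\nu)\|g\|_1 .$$

In view of (3.7), the last term is bounded above by a negligible quantity. Hence every generalised gradient of the chain at $z$ has inner product at most $-\eta\sqrt w/2$ with $v$.

*The wall.* Suppose that $\bar R\ge R_0/2$. Proposition 1 gives

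$$\langle\bar\rho(x),v'\rangle\le6w\|x\|\le6\sqrt{wW},\qquad\langle\bar\rho(x),v''\rangle\le-\tfrac14\sqrt{wW}.$$

So $\langle\bar\rho(x),v\rangle\le-2\sqrt{wW}$. By (3.7), $\langle\rho(z),v\rangle\le-\sqrt{wW}$ and $0<R(z)\le7\sqrt W$. The derivative of the wall along $v$ is thus at most $-M\sqrt w/7\le-\eta\sqrt w/2$.

If $\bar R<R_0/2$, then the wall at $z$ is below $-MR_0/4<-4\kappa2^\ell$, and only the chain is active. If $\bar R>3R_0$, then $R(z)>2R_0$, and only the wall is active. In the remaining case both estimates apply. The rule for the generalised gradient of a maximum [15] now gives $\langle\nabla h(z),v\rangle\le-\eta\sqrt w/2$ almost surely on the event. Therefore

$$\langle\nabla\bar h(x),v\rangle\le-(1-\pi_0)\eta\sqrt w/2+35M\pi_0\le-\eta\sqrt w/4 .$$

Division by $35$ completes the proof. □

**Proposition 6** For every subalgorithm with $r<T$ iterations and $Q$ nodes there is a regular $\Xi$ such that, when it is applied to $h$,

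$$\Pr\big(\|\nabla\bar h(\hat x)\|\ge\sqrt w/(280\ell)\big)\ge9/10 .$$

*Proof* Let $h^t$ be defined by (3.4) with rows $t+1,\dots,T$ of $\Xi$ replaced by zero. Fix the seed, and consider an auxiliary run in which iteration $t$ is answered using $h^t$. If the answers are inconsistent with its assumptions, the subalgorithm may use any fixed default. In this run the nodes of iteration $t$ depend only on rows $1,\dots,t-1$, and the output is independent of row $T$.

Let $z$ be a node of iteration $t$. If $R(z)>2R_0$, then $h=h^t$ near $z$. Otherwise $\|\sigma(z)\|\le2R_0$, and Hoeffding's inequality gives

$$\Pr(|s_j(z)|\ge1)\le2\exp\big(-\kappa^2/(1152w^2)\big)\qquad(j\ge t).$$

If none of these events occurs, Proposition 3(b) and continuity again give $h=h^t$ near $z$.

Similarly, $\bar R(\hat x)\le3R_0$ implies $\|\bar\sigma(\hat x)\|\le3R_0$. In that case $\bar s_T(\hat x)>1$ has conditional probability at most $\exp(-\kappa^2/(2592w^2))$. For $C_2$ large, all these probabilities sum to at most

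$$(2QT^2+1)\exp(-C_2^2K/2592)\le0.01 .$$

With probability at least $0.97$, therefore, $\Xi$ is regular, the true run coincides with the auxiliary run, and Proposition 5 applies to $\hat x$. Averaging over the seed and then fixing $\Xi$ gives the result. □

*Proof of Theorem 1* By Propositions 4 and 6 there is an absolute constant $C_*\ge1$ with the following properties. The function $h/M$ is 1-Lipschitz, its gap in the sense of (3.6) is at most $C_*K^{3/2}wT$, and the gradient of its average at the output has norm greater than $\sqrt w/(C_*K^2)$ with probability at least $9/10$.

Put $K=4\Lambda$ and $\zeta=C_*K^2\gamma/L$. By (3.1) we may assume that $\zeta\le1/2$. In case (i) choose $w=\zeta^2$ and $\omega=1$. In case (ii) choose $w=1$ and $\omega=\zeta$. Let

$$X=A/(C_*K^{3/2}\omega w),$$

and let $T$ be the largest number of the form $2^\ell-1$ not exceeding $X$. In the two cases,

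$$X=\frac{L\Delta}{C_*^3K^{11/2}\varepsilon\gamma^2}\qquad\text{and}\qquad X=\frac{\Delta}{C_*^2K^{7/2}\varepsilon\gamma},$$

respectively. For $c$ small, $X\ge6r$, so that $T\ge3r$. Also $T/w\le A(L/\gamma)^4$. Hence $K\ge\log(QT/w)$, and (3.1) implies $n\ge(TK/w)^{C_3}$.

A subalgorithm for the function

$$f(x)\triangleq\omega L\varepsilon\,h(x/\varepsilon)/M$$

is, after rescaling, a subalgorithm for $h$; choose $\Xi$ for it by Proposition 6. Then $f$ is $L$-Lipschitz, $f(0)\le0$, and its gap is at most $\omega L\varepsilon C_*K^{3/2}wT\le\Delta$. With probability at least $9/10$,

$$\|\nabla f^\mu_\varepsilon(\hat x)\|>\omega L\sqrt w/(C_*K^2)=\gamma.\qquad\square$$

The function constructed in case (i) is constant on $N_{\varepsilon/2}(0)$. The starting point thus already satisfies $0\in\partial f(0)$, and the whole cost is created by the test (1.1).

## 4. CONSTRAINED OPTIMIZATION

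For the problem $\min\{f(x):\psi(x)\le0\}$, the method of [1] employs the optimality function

$$\theta_\varepsilon(x)\triangleq-\min\{\|g\|^2:g\in\operatorname{co}\{\nabla f_\varepsilon(x),\nabla\psi_\varepsilon(x)\}\}. \tag{4.1}$$

A stage can end only when $\theta_\varepsilon$ is close to zero. The lower bound carries over directly.

**Theorem 2** Assume the hypotheses of Theorem 1(i), and let the subalgorithm receive the germs of both $f$ and $\psi$. There are $f\in\mathcal F^\mu$ and an $L$-Lipschitz $\psi$, with $\psi(0)\le0$ and $\psi_\varepsilon(0)\le0$, such that $\theta_\varepsilon(\hat x)<-\gamma^2$ with probability at least $9/10$.

*Proof* Consider only constraints of the form $\psi=f-\Delta$. These supply no additional information, so Theorem 1 applies. Its function satisfies $\inf f\le f(0)\le0$, whence $f_\varepsilon(0)\le\Delta$. Finally, $\theta_\varepsilon=-\|\nabla f_\varepsilon\|^2$. □

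## 5. IMPLEMENTABLE ALGORITHMS

Both bounds in Theorem 1 are attained, up to logarithmic factors, by steepest descent with sampled gradients. The ingredients are standard. In particular, the reuse of Gaussian samples throughout a ball is taken from [13, 17].

Write $F=f^\mu_\varepsilon$. Let $G$ be a function with $H$-Lipschitz gradient such that $\|\nabla G-\nabla F\|\le\gamma/8$ everywhere.

**Algorithm 1**

Data: $H$, $\gamma$, and $N=1+\lfloor16H\Delta/\gamma^2\rfloor$.

Step 0: Set $x=0$.

Step 1: Form an estimate $g$ of $\nabla G(x)$.

Step 2: If $\|g\|\le3\gamma/4$, or if $N$ estimates have been formed, return $x$.

Step 3: Replace $x$ by $x-\gamma g/(4H\|g\|)$ and go to Step 1. □

**Theorem 3** Let $n\ge1$ and $0<\gamma\le L$. In each of the following cases there is a subalgorithm which, for every $f\in\mathcal F^\mu$, returns a point with $\|\nabla f^\mu_\varepsilon(\hat x)\|\le\gamma$ with probability at least $9/10$. It uses $Q\le C(1+A)(L/\gamma)^5\sqrt{\log(3nL/\gamma)}$ nodes.

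(i) The weight is uniform, and

$$r\le1+C\,\frac{L\Delta}{\varepsilon\gamma^2}\sqrt{\log(3n)} .$$

(ii) The weight is the $\mathcal N(0,\alpha^2)$ density conditioned on $[-1,1]$, where $\alpha^{-2}=2\log(32nL/\gamma)$, and

$$r\le1+C\,\frac{\Delta}{\varepsilon\gamma}\sqrt{\log(3nL/\gamma)} .$$

*Proof* Suppose that every estimate has error at most $\gamma/8$. If $\|g\|\le3\gamma/4$, then $\|\nabla F(x)\|\le\gamma$. Otherwise $\|\nabla F-g\|\le\gamma/2$ along the next step, which therefore reduces $F$ by at least $\gamma^2/(16H)$. There cannot be $N$ such reductions, so the algorithm returns a satisfactory point.

Each estimate below is the mean of $m=\lceil2000NL^2/\gamma^2\rceil$ terms. Conditionally on the earlier estimates, the terms are independent and unbiased, with second moment at most $eL^2$. By Chebyshev's inequality, all estimates have the required accuracy with probability at least $9/10$.

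In case (i) take $G=F$ and take $H$ from Proposition 2. Each iteration forms one estimate from terms $\nabla f(x+\varepsilon u)$.

In case (ii) take $G(x)=\mathbb Ef(x+\varepsilon\alpha Z)$, where $Z$ is standard normal. The laws of $u$ and $\alpha Z$ are within $2ne^{-1/(2\alpha^2)}=\gamma/(16L)$ in total variation, so $\|\nabla G-\nabla F\|\le\gamma/8$. Two translates of the law of $\varepsilon\alpha Z$, by $x$ and $x'$, are within $\|x-x'\|/(2\varepsilon\alpha)$ in total variation. We may therefore take $H=L/(\varepsilon\alpha)$.

One iteration now forms $k=\lceil L/\gamma\rceil$ successive estimates. Their points all lie within $\varepsilon\alpha$ of the first, say $x^0$. Draw in advance $k$ independent batches of $m$ nodes $x^0+\varepsilon\alpha Z$. At the current point $x=x^0+\varepsilon\alpha y$, use a fresh batch and the terms

$$\nabla f(x^0+\varepsilon\alpha Z)\exp\big(\langle y,Z\rangle-\|y\|^2/2\big).$$

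Their mean is $\nabla G(x)$, and their second moment is at most $L^2e^{\|y\|^2}\le eL^2$. The number of iterations is at most $\lceil N/k\rceil\le1+16\Delta/(\varepsilon\alpha\gamma)$. In both cases the number of nodes is at most $km$, which has the stated order. □

The difference between the two cases is not due to the definition of $\mathcal F^\mu$. The proof of (3.6) uses only the symmetry of the weight and the bound $\mathbb E\rho(u_1)^2\le18w^3$. This bound holds for every weight which is non-increasing in $|u_1|$. The examples of Theorem 1(i) therefore also belong to the class in Theorem 3(ii).

## 6. CONCLUSION

Under (3.1), with polynomially many nodes and up to logarithmic factors, one stage of unconstrained adaptive smoothing needs $L\Delta/(\varepsilon\gamma^2)$ iterations in the worst case. Conjugate gradients, Newton's method and improved integration formulae cannot reduce this order. Weights which decay towards the faces of the cube reduce it to $\Delta/(\varepsilon\gamma)$, and this is the limit for symmetric product weights.

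The logarithmic factors have not been optimized. The lower bounds do not cover small dimensions, or an ideal oracle returning $f_\varepsilon$ and its derivatives as exact real numbers. The least total number of evaluations of $f$ is not determined here.

## REFERENCES

1. Mayne, D.Q. and Polak, E., "Non-differentiable optimization via adaptive smoothing", Memorandum UCB/ERL M82/87, University of California, Berkeley, 1982.

2. Ermoliev, Y.M., Norkin, V.I. and Wets, R.J.-B., "The minimization of semicontinuous functions: mollifier subgradients", SIAM J. Control and Optimization, Vol 33, pp 149-167, 1995.

3. Duchi, J.C., Bartlett, P.L. and Wainwright, M.J., "Randomized smoothing for stochastic optimization", SIAM J. Optimization, Vol 22, pp 674-701, 2012.

4. Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A., "Lower bounds for finding stationary points I", Mathematical Programming, Vol 184, pp 71-120, 2020.

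5. Zhou, H., Han, A., Takeda, A. and Sugiyama, M., "The adaptive complexity of finding a stationary point", arXiv:2505.09045, 2025.

6. Kornowski, G. and Shamir, O., "Oracle complexity in nonsmooth nonconvex optimization", arXiv:2104.06763, 2021.

7. Kornowski, G., "The complexity of finding stationary points in nonsmooth nonconvex optimization", arXiv:2609.17780, 2026.

8. Kornowski, G., "The exponential price of determinism in nonsmooth nonconvex optimization", arXiv:2609.23837, 2026.

9. Ding, Y. and Yuan, Y., "Exponential deterministic query complexity of Goldstein stationarity", arXiv:2609.38082, 2026.

10. Ibragimov, I.A. and Has'minskii, R.Z., "Statistical Estimation: Asymptotic Theory", Springer-Verlag, 1981.

11. Nemirovski, A., "On parallel complexity of nonsmooth convex optimization", J. Complexity, Vol 10, pp 451-463, 1994.

12. Diakonikolas, J. and Guzmán, C., "Lower bounds for parallel and randomized convex optimization", arXiv:1811.01903, 2018.

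13. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y. and Sidford, A., "Complexity of highly parallel non-smooth convex optimization", arXiv:1906.10655, 2019.

14. Fenwick, P.M., "A new data structure for cumulative frequency tables", Software: Practice and Experience, Vol 24, pp 327-336, 1994.

15. Clarke, F.H., "Optimization and Nonsmooth Analysis", Wiley, 1983.

16. Boucheron, S., Lugosi, G. and Massart, P., "Concentration Inequalities", Oxford University Press, 2013.

17. Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y.T., Liu, D., Sidford, A. and Tian, K., "ReSQueing parallel and private stochastic convex optimization", arXiv:2301.00457, 2023.
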